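# How Many Sorts Does Gromov-Wasserstein Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, one sort solves the Wasserstein problem. The Sliced Gromov-Wasserstein ($SGW$) algorithm was built on the claim that two sorts, one increasing and one decreasing, solve the Gromov-Wasserstein ($GW$) problem. That claim is known to be false, and we determine how far it can be repaired. We first show that, on $n$ points, the two sorts overestimate the $GW$ cost by a worst-case factor of $n/8+O(1)$. We then allow any list of $N$ permutations of the sorted points. The best such list has relative error $\Theta(n/\log^3N)$ throughout the range $2\le N\le e^{cn}$. Finally, we let each cloud choose its own $N$ orderings by an arbitrary rule, and prove that a factor $\Omega((n/\log^3N)^{1/10})$ is still lost. A constant-factor approximation of $GW$ by sorting therefore takes $\exp(\Theta(n^{1/3}))$ orderings, whether or not they adapt to the data. The same bounds hold for $SGW$ in every dimension.

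## 1 Introduction

The Gromov-Wasserstein distance [2] compares two distributions through their internal distances, so they need not lie in the same space. Computing it is a non-convex quadratic problem. To reduce this cost, Vayer, Flamary, Tavenard, Chapel and Courty [1] adapted the sliced Wasserstein distance [3]. Their algorithm projects both point clouds on a line, sorts them, and keeps the better of the identity and the anti-identity. Their Theorem 3.1 asserted that one of these two permutations is optimal. Statements of this kind, where a fixed permutation solves a whole class of instances, are classical for the Quadratic Assignment Problem (see *e.g.* [10]).

Beinert, Heiss and Steidl [4] disproved the theorem, as an erratum to [1] acknowledges, and showed that the additive gap can grow with $n$. Dumont, Lacombe and Vialard [5] studied the structure of optimal plans and found a class of instances where a monotone plan is optimal. Zhang *et al.* [6] explained the failure through duality. Other works avoid the difficulty, either by using the inner product cost, for which two sorts do suffice [7, 8], or by ordering the points with nonlinear maps [9]. These results rule out one list of two permutations. They do not say whether a longer list, or a better way of ordering the points, would recover $GW$ at least approximately.

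In this paper, we answer this question. For fixed lists, we find the trade-off between length and accuracy up to absolute constants, from two permutations to exponentially many. The exponent comes from the number of partitions of an integer into squares. We then prove a lower bound for every method that orders the two clouds separately and matches points of equal rank. It uses a family of clouds on which such a method must play many copies of an unwinnable two-player game.

**Notations.** A *cloud* is a multiset of $n\ge3$ real numbers, and an *ordering* of it is a vector of $\mathbb R^n$ that enumerates it. $S_n$ is the set of permutations of $\{1,\dots,n\}$, with identity $Id$ and anti-identity $\overline{Id}(i)=n+1-i$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Gromov-Wasserstein distance on the real line

**Definition and basic properties.** For $x,y\in\mathbb R^n$, put $u=x-y$ and $v=x+y$. The cost of matching each $x_i$ with $y_i$ is
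$$J(x,y)=\sum_{i,j}\big((x_i-x_j)^2-(y_i-y_j)^2\big)^2=\sum_{i,j}(u_i-u_j)^2(v_i-v_j)^2. \tag{1}$$
When $x$ and $y$ are sorted, we write $J(\sigma)$ for the cost of matching $x_i$ with $y_{\sigma(i)}$, and $J^*=\min_\sigma J(\sigma)$. Then $J^*/n^2$ is the quantity $GW_2^2$ between the two uniform measures, with squared Euclidean costs. This equality is the first part of [1, Theorem 3.2]. It rests on [11] and is unaffected by the erratum. The cost is invariant under translation or reflection of either cloud, and is homogeneous of degree four.

**Sorting rules.** We consider two ways of generalizing the algorithm of [1].

- A *fixed list* of size $N$ is a set $\mathcal L\subset S_n$ of at most $N$ permutations. It sorts both clouds and returns $\min_{\sigma\in\mathcal L}J(\sigma)$.
- A *sorting rule* of size $N$ assigns at most $N$ orderings to the first cloud and at most $N$ to the second. Each assignment is an arbitrary function of that cloud alone. The rule returns the least value of $J(x,y)$ over all pairs of assigned orderings.

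A fixed list is a sorting rule. So is ordering the points by $N$ nonlinear maps, by their distance to the mean, or by a trained network that sees the whole cloud.

The *ratio* of a list or rule is the least $\rho$ such that it returns at most $\rho J^*$ on every pair of clouds. We denote by $\rho_{\rm list}(n,N)$ and $\rho_{\rm rule}(n,N)$ the best ratios in the two classes.

## 3 From two permutations to arbitrary sorting rules

In this section we state the results and outline the arguments. Complete proofs are in the supplementary material.

**The two monotone permutations.** We begin with a guarantee for the original algorithm.

**Theorem 3.1 (Ratio of the $SGW$ solver).** *The ratio $\rho$ of the list $\{Id,\overline{Id}\}$ satisfies*
$$\frac{n+2}{8}\le\rho\le\frac{n+8}{8}.$$

The lower bound comes from the counterexample of [4]. The upper bound shows that this counterexample is the worst one, up to an additive $3/4$ in the ratio.

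**Longer lists.** The next theorem gives the value of every further permutation, up to constants.

**Theorem 3.2 (Optimal trade-off for fixed lists).** *For $2\le N\le e^{n/1520}$,*
$$1+\frac{c\,n}{\log^3N}\ \le\ \rho_{\rm list}(n,N)\ \le\ 1+\frac{C\,n}{\log^3N}.$$
*The upper bound holds for every $N\ge2$, and $\rho_{\rm list}(n,4^n)=1$.*

Thus polynomially many permutations improve on the original two by a factor of only $O(\log^3n)$. For $C/n^2\le\varepsilon\le cn$, relative error $\varepsilon$ takes $\exp(\Theta((n/\varepsilon)^{1/3}))$ permutations. An exact version of [1, Theorem 3.1] takes $\exp(\Theta(n))$.

*Sketch of the proof.* For the lower bound, we use $m$ outliers that must be matched by absolute value. A permutation of ranks has to guess their signs, and a poor guess has relative cost $n/m^3$. For the upper bound, we linearize the problem and rescale it so that the squares of all points sum to $V$. An optimal matching has an increasing part and a decreasing part. Rounding both parts to integers leaves $\exp(O(V^{1/3}))$ possibilities, and one permutation serves all instances with the same rounding up to relative error $O(n/V)$.

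**Orderings that adapt to the data.** The outliers above are easily handled by sorting absolute values. One might therefore hope that a few well-chosen orderings handle every instance. They do not.

**Theorem 3.3 (Lower bound for all sorting rules).** *For every $N\ge2$,*
$$\rho_{\rm rule}(n,N)\ \ge\ c\Big(\frac{n}{\log^3N}\Big)^{1/10}.$$
*The bound also holds for the expected output of a rule whose two sides share random bits.*

*Sketch of the proof.* Slide the pair of points $\{s-H,s+H\}$ from $s=-g$ to $s=g$, then reflect it through the origin. Each move is cheap for $GW$, and the pair returns to its starting position with its two points exchanged. No ordering can follow the whole loop. We place many such pairs at different values of $H$, and show by a parallel repetition argument that $N$ attempts cannot follow most of them.

**Corollary 3.4 (Threshold).** *If $\log N/n^{1/3}\to0$, the best ratio of a sorting rule tends to infinity. If $\log N/n^{1/3}\to\infty$, there are fixed lists whose ratio tends to one.*

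**Sliced Gromov-Wasserstein discrepancy.** For $n$-point clouds in $\mathbb R^p$, $SGW$ is the average of $J^*/n^2$ over the projections on a uniform direction $\theta$. A list or rule estimates it by replacing $J^*$ with its own output on each projection.

**Corollary 3.5 (Slicing does not help).** *For every $p\ge1$, Theorems 3.1–3.3 hold for the worst-case ratio of this estimate to $SGW$, with constants independent of $p$. The upper bounds also hold for any finite set of directions, and for the variants $SGW_\Delta$ and $RISGW$ of [1].*

**Remark.** Theorem 3.3 applies to nonlinear slicers such as those of [9] when they come from a family of $N$ maps fixed in advance. It does not apply when the slicers are optimized over a continuum for each pair of clouds.

## 4 Discussion and conclusion

The Wasserstein problem on the line needs one sort. A constant-factor approximation of its Gromov-Wasserstein counterpart needs $\exp(\Theta(n^{1/3}))$. Any efficient method with such a guarantee must therefore look at both clouds together when it builds its candidate matchings.

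These are worst-case results, and they are compatible with the good behavior of sorting observed in [1, 4, 5]. The lists of Theorem 3.2 show that the lower bounds are tight and are not proposed as practical algorithms. For sorting rules, the threshold $n^{1/3}$ is sharp, but we do not claim that the exponent $1/10$ is. For rules of polynomial size, the best ratio lies between $n^{1/10}$ and $n$ up to logarithms, and we leave its exact order open.

## 5 Supplementary materials

**Linearization.** Both upper bounds use the standard reduction of $GW$ to a linear assignment problem [5, 6, 7], in the following form. Let $x,y$ be sorted and centered, and put
$$V=\sum_i(x_i^2+y_i^2),\qquad D(\sigma)=\sum_i(x_i^2-y_{\sigma(i)}^2)^2,\qquad U(\sigma)=\sum_i(x_i-y_{\sigma(i)})^2 .$$
Expanding (1) with $\sum u_i=\sum v_i=0$ gives
$$J(\sigma)=2nD(\sigma)+2U(\sigma)\big(2V-U(\sigma)\big)+4\Big(\sum_ix_i^2-\sum_iy_i^2\Big)^2. \tag{2}$$

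Let $\sigma^*$ be optimal and $U^*=U(\sigma^*)$. Reflecting $y$ replaces $\sigma$ by $\overline{Id}\circ\sigma$ and $U$ by $2V-U$. The lists in our upper bounds are closed under this operation, so we may assume $U^*\le V$. Put
$$\lambda=\frac{2(V-U^*)}{n}\ge0,\qquad K_t(\sigma)=D(\sigma)+t\,U(\sigma)\quad(t\ge0).$$

**Lemma 5.1.** *The permutation $\sigma^*$ minimizes $K_\lambda$. Moreover, for every $\sigma$,*
$$J(\sigma)-J^*\le2n\big(K_\lambda(\sigma)-K_\lambda(\sigma^*)\big),\qquad J^*\ge2U^*V\ge2(U^*)^2 .$$

*Proof.* By (2),
$$0\le J(\sigma)-J^*=2n\big(K_\lambda(\sigma)-K_\lambda(\sigma^*)\big)-2\big(U(\sigma)-U^*\big)^2 .$$
This gives the first two claims. The last follows from (2) and $U^*\le V$. ∎

## 6 Proof for the two monotone permutations

*Proof of Theorem 3.1.* Write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. Consider the assignment cost
$$(a_+^2-b_+^2)^2+(a_-^2-b_-^2)^2+\lambda(a-b)^2=(a^2-b^2)^2+\lambda(a-b)^2+2a^2b^2\,\mathbf 1_{ab<0}.$$
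Each term on the left has the form $(f(a)-f(b))^2$ with $f$ monotone. By the rearrangement inequality, $Id$ minimizes the total of this cost.

Let $P$ be the sum of $|x_iy_{\sigma^*(i)}|$ over the indices where $x_iy_{\sigma^*(i)}<0$. We obtain $K_\lambda(Id)\le K_\lambda(\sigma^*)+2P^2$. Since $(a-b)^2\ge4|ab|$ when $ab<0$, we also have $U^*\ge4P$. Lemma 5.1 now gives
$$J(Id)-J^*\le4nP^2\le\frac n4(U^*)^2\le\frac n8J^* .$$

For the lower bound, take $x=(0,\dots,0,1,1)$ and $y=(-1,0,\dots,0,1)$. Up to symmetry, this is the limiting instance of [4]. Matching the two ones with $\pm1$ costs $32$. On the other hand, $J(Id)=J(\overline{Id})=2\big(2(n-3)+9+1\big)=4n+8$. ∎

## 7 Proof for fixed lists

In this section we prove Theorem 3.2.

### 7.1 Lower bound

Let $\ell=\lfloor8\log N\rfloor+1$ and $m=8\ell$. Then $m\le76\log N\le n/20$. The first cloud is
$$x=(0,\dots,0,m+1,\dots,2m).$$
Let $(\tau_1,\dots,\tau_8)=(+,-,-,+,-,+,+,-)$ be Prouhet's signs, which satisfy $\sum_r\tau_rr^k=0$ for $k=0,1,2$. For $\xi\in\{\pm1\}^\ell$, the second cloud $Y^\xi$ consists of $n-m$ zeros and the points
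$$\xi_k\,\tau_r\,\big(m+8(k-1)+r\big),\qquad1\le k\le\ell,\quad1\le r\le8 .$$
Every ordering $y$ of $Y^\xi$ satisfies $\sum y_i=\sum y_i|y_i|=0$.

Let $y^\circ$ be the ordering with $|y_i^\circ|=x_i$. Only pairs of points with opposite signs contribute to its cost, each at most $(16m^2)^2$. Hence
$$0<J(x,y^\circ)\le256m^6. \tag{3}$$

**Lemma 7.1.** *For every ordering $y$ of $Y^\xi$, we have $J(x,y)\ge J(x,y^\circ)+nD$, where $D=\sum_i(x_i^2-y_i^2)^2$.*

*Proof.* Put $z_i=|y_i|$ and $X=\sum x_i\le2m^2$. The vector $z$ is a rearrangement of $x$. Since $\sum y_i=0$, expanding (1) gives
$$J(x,y)=2nD+8X\sum_ix_iz_i^2-8\Big(\sum_ix_iy_i\Big)^2+\text{const},$$
where the constant does not depend on the ordering. For $y^\circ$, both $D$ and $\sum x_iy_i^\circ$ vanish. Therefore
$$J(x,y)-J(x,y^\circ)=2nD-8X\sum_i(z_i^3-x_iz_i^2)-8\Big(\sum_ix_iy_i\Big)^2 .$$

We have $\sum x_i^3=\sum z_i^3$, and $x_i+z_i$ is either $0$ or at least $m$. So
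$$\sum_i(z_i^3-x_iz_i^2)=\frac13\sum_i(x_i-z_i)^2(x_i+2z_i)\le\frac{2D}{3m}.$$
Since $\sum y_iz_i=0$, we also have
$$\Big|\sum_ix_iy_i\Big|=\Big|\sum_iy_i(x_i-z_i)\Big|\le\sum_{i:\,z_i\ne0}|x_i^2-z_i^2|\le\sqrt{mD}.$$
The difference of costs is thus at least $(2n-19m)D\ge nD$. ∎

Now fix a list $\mathcal L$ of size $N$. Let $i_k$ be the rank in $x$ of the point $m+8(k-1)+1$. For $\sigma\in\mathcal L$, set $\xi_k(\sigma)=+1$ if $\sigma(i_k)>n/2$ and $\xi_k(\sigma)=-1$ otherwise.

In the sorted cloud $Y^\xi$, negative points have rank at most $n/2$ and positive points have larger rank. If $\xi_k(\sigma)\ne\xi_k$, then $\sigma$ matches $x_{i_k}$ with a point of different absolute value. This contributes at least $m^2$ to $D$.

By Hoeffding's inequality, a uniform $\xi$ lies within Hamming distance $\ell/4$ of a given vector with probability at most $e^{-\ell/8}<1/N$. Some $\xi$ is therefore farther than $\ell/4$ from every $\xi(\sigma)$. For this $\xi$, every $\sigma\in\mathcal L$ has $D\ge m^3/32$. By Lemma 7.1 and (3),
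$$\min_{\sigma\in\mathcal L}J(\sigma)\ge\Big(1+\frac{n}{8192\,m^3}\Big)J(x,y^\circ).$$
Since $J(x,y^\circ)\ge J^*$ and $m\le76\log N$, the lower bound follows. ∎

### 7.2 Upper bound

The inequality $\min_{\mathcal L}J\le\rho J^*$ passes to limits, so we may assume that each cloud has distinct points.

Exchanging the partners of two matched pairs $(a,b)$ and $(a',b')$ changes $K_t$ by
$$2(a-a')\,G,\qquad G=(b-b')\big((a+a')(b+b')+t\big). \tag{4}$$
This quantity is nonnegative at a minimizer. Call a pair $(a,b)$ *direct* if $ab\ge-t/4$, and *reversed* otherwise. The hyperbola separating these two regions also appears in the one-dimensional analysis of [5].

**Lemma 7.2.** *A minimizer of $K_t$ is increasing on its direct pairs and decreasing on its reversed pairs.*

*Proof.* Put $w=(a-a')(b-b')$. The quantity (4) equals $2w(2ab+2a'b'+t-w)$. It is negative for two direct pairs with $w<0$, and for two reversed pairs with $w>0$. ∎

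By Lemma 5.1, $\sigma^*$ is the union of an increasing and a decreasing subsequence. This class is closed under composition with $\overline{Id}$ and has at most $\sum_k\binom nk^2\le4^n$ members. Hence $\rho_{\rm list}(n,4^n)=1$.

Now fix $V\ge1$. An *instance* $(x,y,t,\sigma)$ consists of two sorted clouds with $\sum_i(x_i^2+y_i^2)\le V$, an integer $1\le t\le V+1$, and a minimizer $\sigma$ of $K_t$. Rounding toward zero divides $\mathbb R$ into *bins*, which are intervals of length at most $2$. The *signature* of an instance consists of $t$ and four multisets: the rounded $x$-values and the rounded $y$-values of the direct pairs, and the same for the reversed pairs.

**Lemma 7.3.** *For given $n$, there are at most $\exp(CV^{1/3})$ signatures.*

*Proof.* A reversed pair has $a^2+b^2>1/2$, so there are at most $2V$ of them. Once their number and $t$ are chosen, each multiset is determined by its nonzero entries.

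We use the classical estimate for partitions into squares (see [12]). For $z>0$, the number of multisets of nonzero integers whose squares sum to at most $V$ is at most
$$e^{zV}\prod_{a\ge1}(1-e^{-za^2})^{-2}=\exp\Big(zV+2\sum_{k\ge1}\frac1k\sum_{a\ge1}e^{-zka^2}\Big)\le\exp\Big(zV+\frac C{\sqrt z}\Big).$$
Take $z=V^{-2/3}$. ∎

The next lemma is the main step. Its error term is proportional to $U(\sigma)$, so it remains small even when the optimal cost is far below the scale of the rounding.

**Lemma 7.4.** *Let $(x,y,t,\sigma)$ and $(\tilde x,\tilde y,t,\tilde\sigma)$ have the same signature. With all costs computed on $x,y$,*
$$K_t(\tilde\sigma)\le K_t(\sigma)+C\,U(\sigma).$$

*Proof.* **Common names.** In each instance, name a matched pair by its kind (direct or reversed) and its $x$-rank among the pairs of that kind. The two instances have the same set of names. By Lemma 7.2, the signature determines the bins of both coordinates of each name $e$. Let $B_e$ be the product of these two bins. Write $(x_e,y_e)$ for the pair named $e$ in the first instance, and $u_e=x_e-y_e$.

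Each instance orders the names by their $x$-values and by their $y$-values, and these two orders determine its permutation. The $x$-orders of the two instances can disagree only on a direct name $e$ and a reversed name $f$ with the same $x$-bin. The analogous statement holds for the $y$-orders.

**Disagreements are cheap.** Suppose the $x$-orders disagree on a direct name $e$ and a reversed name $f$. Since (4) is nonnegative in both instances, $G$ takes a nonnegative and a nonpositive value on the convex set $B_e\times B_f$. It therefore vanishes somewhere on this set.

As $f$ is reversed, $|x_f|,|y_f|\le|u_f|$ and $u_f^2\ge4|x_fy_f|>t\ge1$. Moreover $|x_e|\le|x_f|+2$ and $|y_e|\le|x_e|+|u_e|$. So on $B_e\times B_f$, all four coordinates and $\sqrt t$ are bounded in absolute value by $C(|u_e|+|u_f|)$. The gradient of $G$ is then bounded by $C(u_e^2+u_f^2)$. Since the set has diameter at most $4$,
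$$|G|\le C(u_e^2+u_f^2)\quad\text{on }B_e\times B_f. \tag{5}$$

**Changing the orders.** Transform the first $x$-order into the second by adjacent transpositions, exchanging each disagreeing pair of names once. At each stage, the name in position $i$ holds the point $x_i$. Exchanges take place within bins, so each name stays in its box. By (4) and (5), exchanging $e$ and $f$ in positions $i,i+1$ changes $K_t$ by at most
$$C(x_{i+1}-x_i)(u_e^2+u_f^2).$$

Each name moves in only one direction. Otherwise it would pass one name and be passed by another. These two would be of the same kind and would have changed their relative order, which is impossible. The gaps $x_{i+1}-x_i$ crossed by any one name therefore sum to at most $2$. The total change of $K_t$ is at most $C\sum_eu_e^2=C\,U(\sigma)$.

Next transform the $y$-order in the same way, with the roles of the coordinates exchanged. The analogue of (5) holds on the whole product of boxes, so it still applies after the first stage. The final matching is $\tilde\sigma$. ∎

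*Proof of the upper bound.* Choose one instance for each signature. Let $\mathcal L$ consist of their permutations and the compositions of these with $\overline{Id}$. By Lemma 7.3, $|\mathcal L|\le\exp(C_0V^{1/3})$ for an absolute constant $C_0$.

Given two clouds, center them, scale both by a common factor so that $\sum_i(x_i^2+y_i^2)=V$, and use the notation of Section 5. Put $t=\lfloor\lambda\rfloor+1\le V+1$, and let $\sigma$ minimize $K_t$. Adding the inequalities $K_t(\sigma)\le K_t(\sigma^*)$ and $K_\lambda(\sigma^*)\le K_\lambda(\sigma)$ gives $U(\sigma)\le U^*$, because $t>\lambda$.

Let $\tilde\sigma\in\mathcal L$ represent the signature of $(x,y,t,\sigma)$. By Lemma 7.4,
$$K_\lambda(\tilde\sigma)\le K_t(\tilde\sigma)\le K_t(\sigma^*)+CU^*\le K_\lambda(\sigma^*)+(C+1)U^*.$$
Lemma 5.1 then gives $J(\tilde\sigma)-J^*\le CnU^*\le C(n/V)J^*$.

If $\log N\ge C_0$, take $V=(\log N/C_0)^3$. Otherwise Theorem 3.1 already gives the bound. ∎

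## 8 Proof for sorting rules

In this section we prove Theorem 3.3. We first analyze a game and then encode it in point clouds.

### 8.1 A game on a cycle

Take a cycle whose vertices are alternately white and black. Each edge $e$ has a probability $\pi_e>0$ and a sign $\chi_e\in\{\pm1\}$, with $\sum_e\pi_e=1$ and $\prod_e\chi_e=-1$. Put $\Gamma=\sum_e1/\pi_e$.

Draw $d$ independent edges $e_1,\dots,e_d$ with law $\pi$. The first player sees their white endpoints and answers $a\in\{\pm1\}^d$. The second sees their black endpoints and answers $b\in\{\pm1\}^d$. Coordinate $j$ is *violated* if $a_jb_j\ne\chi_{e_j}$. The loss is
$$Z=\sum_{j\text{ violated}}\frac1{\pi_{e_j}} .$$

This is a weighted form of the odd cycle game (see [13]). The next proof adapts the parallel repetition method of Raz and Holenstein [14, 15]. The treatment of the revealed answers and the use of random tests follow Rao [16]. We give the details because we need the dependence on the weights.

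**Lemma 8.1.** *For all deterministic strategies, $\mathbb P(Z\le d/128)\le2\exp\big(-d/(8192\,\Gamma)\big)$.*

*Proof.* Put $\beta=d/(256\Gamma)$ and $\varepsilon=\min_e\pi_e\ge1/\Gamma$. We may assume $\beta\ge1$, since otherwise the bound exceeds $1$.

A *test* is a pair $(j,\zeta)\in\{1,\dots,d\}\times[0,1]$. It fails if $j$ is violated and $\zeta\le\varepsilon/\pi_{e_j}$. Given the edges, a uniformly random test fails with probability $\varepsilon Z/d$.

**Claim.** Let $W$ be the event that a fixed sequence of at most $d/2$ tests all pass. If $\mathbb P(W)\ge e^{-\beta}$, then $\mathbb E[Z\mid W]\ge d/16$.

**Step 1: conditioning reveals little.** Let $I$ be the set of tested coordinates. For $j\in I$, put $\Omega_j=e_j$. For $j\notin I$, let $\Omega_j$ be an endpoint of $e_j$ chosen by an independent fair coin. Given $\Omega$, the edges are independent and in each coordinate at least one endpoint is known. The two players' inputs are therefore independent given $\Omega$.

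Let $T\subset I$ be the set of coordinates that have a test with $\zeta\le\varepsilon/\pi_{e_j}$. It is determined by $\Omega_I$, and $W$ is the event that $b_j=a_j\chi_{e_j}$ for all $j\in T$. Put $\mathbb Q=\mathbb P(\cdot\mid W)$.

For a value of $(\Omega,a_T)$, let $\alpha$ be the $\mathbb P$-probability, given $\Omega$, that the first player answers $a_T$ on $T$. Let $\alpha'$ be the corresponding probability that the second player gives the matching answers. Then $\mathbb Q(\Omega,a_T)=\mathbb P(\Omega)\alpha\alpha'/\mathbb P(W)$. Since $\alpha'$ sums to one over $a_T$, we get $\mathbb Q(\alpha\le z)\le ze^\beta$ for all $z>0$. Hence $\mathbb E_{\mathbb Q}\log(1/\alpha)\le\beta+1$, and likewise for $\alpha'$.

The law $\mathbb Q(\cdot\mid\Omega,a_T)$ of the edges is the product law $\mathbb P(\cdot\mid\Omega)$ conditioned on an event of probability $\alpha\alpha'$. Its relative entropy with respect to that law is $\log(1/(\alpha\alpha'))$. Put
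$$\eta_j=\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q(e_j\mid\Omega,a_T)\,\big\|\,\mathbb P(e_j\mid\Omega_j)\big).$$
Superadditivity of relative entropy with respect to a product law gives $\sum_j\eta_j\le2\beta+2\le4\beta$. At least $d/4$ coordinates $j\notin I$ thus satisfy $\eta_j\le16\beta/d=1/(16\Gamma)$. Fix one of them.

**Step 2: all edges remain plausible.** Put $R=(\Omega_{-j},a_T)$ and $m_e(r)=\mathbb Q(e_j=e,R=r)/\pi_e$. For a vertex $w$, let $\bar m_w(r)$ be the $\pi$-weighted mean of $m_e(r)$ over the two edges at $w$.

The coin defining $\Omega_j$ is independent of $e_j$, $R$ and $W$. So $\eta_j$ is the relative entropy between the laws $\pi_em_e(r)/2$ and $\pi_e\bar m_w(r)/2$ on triples $(e,w,r)$ with $w\in e$. Relative entropy dominates the squared Hellinger distance, which gives
$$\sum_r\sum_e\sum_{w\in e}\frac{\pi_e}2\Big(\sqrt{m_e(r)}-\sqrt{\bar m_w(r)}\Big)^2\le\eta_j .$$
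Summing the differences along the cycle and applying Cauchy–Schwarz, we get
$$\sum_r\Big(\max_e\sqrt{m_e(r)}-\min_e\sqrt{m_e(r)}\Big)^2\le4\Gamma\eta_j\le\frac14 .$$
Also $\sum_r\max_em_e(r)\ge\sum_{r,e}\pi_em_e(r)=1$. The triangle inequality in $\ell_2$ now yields $\sum_r\min_em_e(r)\ge1/4$.

**Step 3: some edge is violated.** Fix $r$ with $\min_em_e(r)>0$. Under $\mathbb P$, given $\Omega_{-j}$ and $e_j$, the players' remaining inputs are independent, with laws that do not depend on $e_j$. Conditioning further on $a_T$ and $W$ imposes one condition on each player separately. Thus, under $\mathbb Q(\cdot\mid e_j=e,R=r)$, the bits $a_j$ and $b_j$ are independent. The law of each depends only on $r$ and on that player's endpoint of $e$.

Draw independent signs at all vertices with these laws. Since $\prod_e\chi_e=-1$, at least one edge is violated. Hence $\sum_e\mathbb Q(j\text{ violated}\mid e,r)\ge1$, and
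$$\mathbb E_{\mathbb Q}\frac{\mathbf 1_{j\text{ violated}}}{\pi_{e_j}}=\sum_{r,e}m_e(r)\,\mathbb Q(j\text{ violated}\mid e,r)\ge\sum_r\min_em_e(r)\ge\frac14 .$$
Summing over the $d/4$ coordinates from Step 1 proves the claim.

**Conclusion.** Draw $k=\lceil\beta/\varepsilon\rceil$ independent random tests. We have $\beta\le\varepsilon k\le2\beta$, and so $k\le d/2$. By the claim, each new test multiplies the expectation of $\mathbb P(W)\mathbf 1_{\mathbb P(W)\ge e^{-\beta}}$ by at most $1-\varepsilon/16$. Therefore
$$\mathbb E(1-\varepsilon Z/d)^k\le(1-\varepsilon/16)^k+e^{-\beta}\le2e^{-\beta/16}.$$
When $Z\le d/128$, the integrand is at least $e^{-\varepsilon k/64}\ge e^{-\beta/32}$. Markov's inequality gives $\mathbb P(Z\le d/128)\le2e^{-\beta/32}$. ∎

### 8.2 From the game to point clouds

**The cycle.** Let $g\ge2$ be an integer and put $\delta(s)=(1+s^2/g)/g^2$. On $[-g,g]$, this function is less than $1$ and varies by a bounded factor on each unit interval. Subdivide $[-g,g]$, including all its integers among the vertices, into an odd number of intervals $e$ whose lengths $\delta_e$ are comparable to $\delta(s)$ for $s\in e$.

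These intervals are the *step edges*, and they have sign $+1$. Close the cycle with a *flip edge* from $g$ to $-g$, of sign $-1$. The cycle has even length, so it can be colored alternately. Put
$$\omega_e=1+\min\{s^2:s\text{ an endpoint of }e\},\qquad M=\sum_e\frac1{\omega_e},\qquad\pi_e=\frac1{M\omega_e}.$$
Comparing sums with integrals over $[-g,g]$ gives
$$1\le M\le1+C\!\int\!\frac{ds}{\delta(s)(1+s^2)}\le Cg^2,\qquad\sum_e\omega_e\le1+g^2+C\!\int\!\frac{1+s^2}{\delta(s)}\,ds\le Cg^4 .$$
Consequently, and by the same comparison,
$$\Gamma=M\sum_e\omega_e\le Cg^6,\qquad\sum_{e\text{ step}}\frac{\delta_e^2}{\omega_e}\le C\!\int\!\frac{\delta(s)}{1+s^2}\,ds\le\frac C{g^2}. \tag{6}$$

**The clouds.** Let $H=4gd$ and $H_j=H+4gj$ for $1\le j\le d$. Assume that
$$n\ge100\,dH^2. \tag{7}$$
To a vector of vertices $(s_1,\dots,s_d)$ we associate the cloud made of:

- the two points $s_j\pm H_j$, called *cell $j$*, for each $j$;
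- one *anchor* at $\sqrt n\ge10H$;
- $n-2d-1$ zeros.

Cell points have absolute values in $[H,3H]$. Absolute values from different cells differ by at least $2g$.

Draw $e_1,\dots,e_d$ as in the game. The white endpoints define the first cloud and the black endpoints define the second. An ordering of a cloud defines an answer: bit $j$ is $+1$ if the positive point of cell $j$ comes before the negative one, and $-1$ otherwise.

The *natural matching* pairs anchor with anchor and zeros with zeros. In cell $j$, it pairs points of equal sign if $e_j$ is a step edge, and it pairs each point with its negative if $e_j$ is the flip edge. If two orderings realize the natural matching on cell $j$, then coordinate $j$ is not violated.

**Lemma 8.2.** *We have $\mathbb E J^*\le C\,ndH^2/(Mg^2)$.*

*Proof.* By (1), $J\le8n\sum u_i^2v_i^2+8\sum u_i^2\sum v_i^2$. We apply this to the natural matching, for which $\sum v_i^2\le4n+72dH^2\le5n$.

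On a step cell, $|u_i|=\delta_{e_j}$ and $|v_i|\le6H$. On a flip cell, $v_i=0$ and $|u_i|\le6H$. Elsewhere $u_i=0$. So a step cell contributes at most $CnH^2\delta_{e_j}^2$ to the bound, and a flip cell at most $CnH^2$. The flip edge has probability at most $1/(Mg^2)$. Taking expectations and using (6) concludes. ∎

**Lemma 8.3.** *If the answers defined by two orderings $x,y$ have loss $Z>d/128$, then $J(x,y)\ge ndH^2/(256M)$.*

*Proof.* At least $n-4d-2\ge n/2$ indices have $x_i=y_i=0$. The terms of (1) that involve them give $J\ge n\sum_iu_i^2v_i^2$. If the anchors are not matched with each other, this is at least $n(n-9H^2)^2\ge ndH^2$, and we are done.

Otherwise, the terms that involve the anchor give $J\ge2\sum_iu_i^2(2\sqrt n-v_i)^2\ge2n\sum_iu_i^2$. Combining the two bounds,
$$J\ge\frac n2\sum_iu_i^2(1+v_i^2).$$

Suppose $j$ is violated, and let $s,s'$ be the endpoints of $e_j$. Some point $x_i$ of cell $j$ is not matched with its natural partner. There are three cases.

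- The point $y_i$ is zero or lies in another cell. Then $|u_iv_i|=|x_i^2-y_i^2|\ge2gH$.
- It is the other point of cell $j$, and $e_j$ is the flip edge. Then $|u_i|=2g$ and $|v_i|\ge2H$.
- It is the other point of cell $j$, and $e_j$ is a step edge. Then $|u_i|\ge2H$. Also $|v_i|=|s+s'|\ge\min(|s|,|s'|)$, because $s$ and $s'$ do not have opposite signs.

In each case $u_i^2(1+v_i^2)\ge H^2\omega_{e_j}$. Summing over the violated coordinates gives $J\ge nH^2Z/(2M)$. ∎

*Proof of Theorem 3.3.* Number the orderings that a rule of size $N$ assigns to each cloud, with repetitions if necessary. This gives $N$ strategies for each player. Take $d=\lceil C_1g^6\log N\rceil$, with $C_1$ a large absolute constant.

By Lemma 8.1, (6) and a union bound, with probability at least $1/2$ all $N^2$ pairs of strategies have $Z>d/128$. Lemmas 8.2 and 8.3 then show that the output $\widehat J$ of the rule satisfies
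$$\mathbb E\widehat J\ \ge\ \frac{ndH^2}{512M}\ \ge\ c\,g^2\,\mathbb EJ^*. \tag{8}$$
The ratio of the rule is thus at least $cg^2$.

Condition (7) holds as soon as $n\ge C_2g^{20}\log^3N$. Take the largest integer $g$ with this property. If $g\ge2$, we obtain the ratio $c(n/\log^3N)^{1/10}$. Otherwise $n/\log^3N$ is bounded, and the theorem is trivial because every ratio is at least $1$.

The distribution of the clouds does not depend on the rule. So (8) can also be averaged over any shared random bits. ∎

**Remark.** Repeated points are not essential. Replace the zeros by fixed distinct numbers tending to $0$. Every cost in the finite family above changes by $o(1)$, uniformly over orderings, so (8) still holds with a smaller $c$. The lower bounds for fixed lists extend to distinct points by continuity.

## 9 Claims about $SGW$

*Proof of Corollary 3.5.* The upper bounds hold on each projection. They are preserved by averaging over directions, and by minimizing over the linear map $\Delta$ in the definition of $RISGW$.

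For the lower bounds, place the hard clouds on the first coordinate axis. Projection on $\theta$ multiplies both clouds by $\theta_1$, and every cost by $\theta_1^4$.

- For Theorem 3.1, every direction with $\theta_1\ne0$ gives the same ratio as in dimension one.
- For Theorem 3.2, the directions with $\theta_1>0$ preserve the ranks and carry half of $\mathbb E\,\theta_1^4$. At least half of the relative error remains.
- For Theorem 3.3, each $\theta$ with $\theta_1\ne0$ induces a sorting rule of size $N$ on the unscaled clouds. Multiply (8) by $\theta_1^4$ and integrate over $\theta$. Some pair of clouds then has ratio at least $cg^2$. ∎
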